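# What Layer-Wise Updates Are Worth: The Minimax Rate of Smooth Convex Training with Per-Layer Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation delivers the gradient of the output layer before that of the input layer, and layer-wise methods such as LayUp use each part on arrival. We determine how much any algorithm can gain from this. Our setting is smooth convex optimization in high dimension, with fixed known delays and with the same weights in the forward and backward pass.

Let $\rho(s)$ bound the smoothness-weighted distance to the solution in the layers whose delay exceeds $s$. We prove that the minimax error after $T$ steps is $\big(\frac1T\sum_{s<T}\rho(s)\big)^2$ plus a statistical term that does not depend on the delays. This holds up to universal constants for every depth, delay profile and horizon. The upper bound uses one momentum sequence per time scale. The lower bound covers randomized algorithms with any number of parallel queries.

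With exact gradients and delays growing linearly with depth, the speedup over whole-model updates ranges from a constant to the order of the depth. Coupling between layers can cost a logarithmic factor in the error. For exact gradients and horizons of order at least $\tau_{\max}\log\tau_{\max}$, we also obtain the minimax rate when each worker has its own loss and its own layer delays.

## 1 Introduction

Large models are trained with many forward and backward passes in progress at once. Each pass returns its gradient in pieces, starting at the output. Synchronous training waits for the last piece before it uses any of them. Asynchronous pipelines (Narayanan et al., 2019) and LayUp (Teguemne Fokam et al., 2024) update each layer as soon as they can.

The authors of LayUp sum the waiting times saved over the layers and argue that the advantage should grow with depth. Their convergence theorem, however, depends on timing only through the maximum delay. The main bound for PipeTempo (Maranjyan et al., 2026) is likewise governed by the slowest stage. Such bounds cannot show whether early layers should be used early.

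In this work, we settle that question for smooth convex objectives. Suppose layer $l$ has delay $\tau_l$, smoothness $K_l$, gradient noise $\sigma_l$, and distance at most $R_l$ to the solution. With $b$ gradients started per step, the best dimension-free error after $T$ steps is, up to universal constants,

$$
\left(\frac1T\sum_{s=0}^{T-1}\Big(\sum_{l:\,\tau_l>s}K_lR_l^2\Big)^{1/2}\right)^{2}
+\sum_l\min\left\{\frac{\sigma_lR_l}{\sqrt{bT}},\,K_lR_l^2\right\}.
$$

A natural guess is that each layer pays only for its own delay, which would give a first term $\sum_l\tau_l^2K_lR_l^2/T^2$. This is achievable when the objective separates across layers, but not in general. Fast layers keep moving while a slow gradient is being computed, and their movement changes that gradient. The formula above gives the cost of this interference.

Our contributions, all for smooth convex objectives with fixed known delays, are as follows:

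1. We give an accelerated layer-wise method that keeps one momentum sequence for each dyadic range of delays.
2. We prove a matching high-dimensional lower bound for all randomized algorithms. The hard function is difficult at all time scales simultaneously.
3. We identify when layer-wise updates give a speedup proportional to depth and when they give only a constant factor.
4. For exact gradients and long enough horizons, we extend both bounds to a separate delay for every worker and layer. This covers stragglers that hold their own data.

## 2 Related Work

Without delays, the optimal rate for smooth convex stochastic optimization is $KR^2/T^2+\sigma R/\sqrt T$ (Nemirovski & Yudin, 1983; Nesterov, 2004; Lan, 2012). A delay $\tau$ common to all coordinates multiplies the first term by $\tau^2$, and waiting for each gradient is optimal (Woodworth et al., 2018; Arjevani et al., 2020). Gürbüzbalaban et al. (2026) study acceleration without idling under one fixed delay. The one-layer case of our theorem recovers the known rate.

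Layer-dependent delays have mostly been studied for pipelines. PipeMare (Yang et al., 2021) adapts each stage's learning rate to its delay. PipeTempo (Maranjyan et al., 2026) has essentially our delay model and accumulates each stage's gradients over a window matched to its delay. We use such windows too. Its main guarantee holds under a Kurdyka–Łojasiewicz condition and depends on the largest delay and window.

Another line of work separates the number of oracle calls made to different parts of a problem. Lan (2016) does this for two summands, and Kovalev et al. (2022) for two blocks of variables. In both, a gradient is returned before the algorithm moves again. Zhang & Jaillet (2025) update separable dual blocks at different rates, using extrapolation and a mixture of proximal terms. Our rule for combining workers adapts that mixture. The layers of one loss do not have separable duals, which is why we also need momentum at several scales.

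Our upper bound follows the view of acceleration as averaging combined with optimistic online learning (Wang & Abernethy, 2018; Cutkosky, 2019). Flaspohler et al. (2021) treat delay through optimism, and Lucas et al. (2019) use several momentum buffers for damping.

Our lower bound starts from a smoothed maximum of affine functions with hidden directions (Guzmán & Nemirovski, 2015; Woodworth et al., 2018), with a norm term to handle distant queries (Diakonikolas & Guzmán, 2019). We replace the usual orthogonal slopes by a multiscale curve, in the spirit of the snowflake embedding of Assouad (1983).

## 3 Methods

**Optimization problem.** The parameters $x=(x^1,\dots,x^L)$ consist of $L$ layers, each in a Euclidean space with norm $|\cdot|$. We minimize

$$F(x)=\frac1M\sum_{i=1}^M f_i(x),$$

where $f_i$ belongs to worker $i$. For constants $K_{il}>0$, define

$$\|x\|_i^2=\sum_lK_{il}|x^l|^2,\qquad \|g\|_{i,*}^2=\sum_l|g^l|^2/K_{il}.$$

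We make three assumptions.

1. **Convexity and smoothness.** For all $i,x,y$,
$$0\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\tfrac12\|y-x\|_i^2.$$
An ordinary $K$-smooth convex function satisfies this with $K_{il}=K$.
2. **Initial distance.** $F$ has a minimizer $x_*$ with $|x_*^l|\le R_l$, where $R_l>0$.
3. **Noise.** A query at $x$ returns $\nabla f_i(x)+\xi$, using a fresh independent sample. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E|\xi^l|^2\le\sigma_l^2$. The noise may be correlated across layers.

**Delay model.** In each step $t=1,\dots,T$, each worker submits up to $b$ query points. Layer $l$ of the answers of worker $i$ can be used from step $t+\tau_{il}$ on, where $\tau_{il}\ge1$ is an integer. The output is chosen in step $T+1$.

Queries may be arbitrary randomized functions of everything delivered so far. In particular, they may mix layers from different model versions. Devices that share a data distribution and a delay profile count as one worker with a larger $b$. When $M=1$ we drop the index $i$.

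Let $\mathcal E_T$ be the infimum over algorithms of the worst-case value of $\mathbb EF(\text{output})-F(x_*)$, with a supremum taken over the layer dimensions. Algorithms know $K,R,\sigma,\tau$ and $T$.

### 3.1 Layer-wise updates

Let $m_{il}$ be the least power of two that is at least $\tau_{il}$, and let $\mu=\max_{i,l}m_{il}$. The method runs for $N$ steps, where $N$ is a multiple of $\mu$. Step $t$ has weight $\alpha_t=2t-1$.

At *scale* $m$, time is cut into epochs $I_j=\{(j-1)m+1,\dots,jm\}$. For any sequence $(v_t)$, set

$$a_j=\sum_{t\in I_j}\alpha_t=m^2(2j-1),\qquad \bar v_j=\frac1{a_j}\sum_{t\in I_j}\alpha_tv_t .$$

In a sum over workers or scales, the symbols $j=\lceil t/m\rceil$, $a_j$ and $\bar v_j$ refer to the scale of the summand.

Fix a worker $i$ and a layer $l$, and work at scale $m_{il}$. Let $h_j$ be the epoch mean of layer $l$ of the worker's stochastic gradients. For $j\le0$, set $h_j=q_i^l$, where $q_i$ is an initial guess of the gradient. When epoch $j$ begins, $h_{j-2}$ has been delivered, so we can form the prediction

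$$\hat h_j^{il}=h_{j-2}+\frac{4(j-2)}{2j-1}\,(h_{j-2}-h_{j-3}). \tag{1}$$

Given constants $c_{il}>0$ and $\bar z_0=0$, the shared iterate is

$$z_t^l=\arg\min_z\sum_{i=1}^M\Big\{\langle\hat h_j^{il},z\rangle+\frac{c_{il}}{2a_j}\,|z-\bar z^l_{j-1}|^2\Big\}. \tag{2}$$

For $M=1$, this is one gradient step of size $a_j/c_l$ per epoch.

### 3.2 Momentum at every scale

Worker $i$ chooses positive weights $p_{im}$, summing to one, on the scales $m\in\{m_{il}:l\le L\}$. It queries

$$x_{i,t}=\frac{z_t+\sum_m\beta_{m,t}\,\bar x_{i,j-1}}{1+\sum_m\beta_{m,t}},\qquad \beta_{m,t}=p_{im}\frac{(j-1)^2}{2j-1}. \tag{3}$$

Each scale pulls the query towards its own previous epoch mean. This controls how much the gradient changes while the layers of that scale wait.

> **Algorithm 1: Layer-wise updates with multiscale momentum**
>
> For $t=1,\dots,N$:
>
> - **Updater, for each layer:** form the predictions (1) and compute $z_t^l$ by (2).
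> - **Worker $i$:** submit $b$ queries at the point (3). As each layer of the answers arrives, average it over the batch and add it to its epoch mean.
>
> Return $\hat z=N^{-2}\sum_{t=1}^N\alpha_tz_t$.

Rule (3) needs two model-sized buffers per scale. Worker $i$ communicates layer $l$ once every $m_{il}$ steps.

### 3.3 The delay area

The quantity that takes the place of LayUp's drift sum is

$$\rho_i(s)=\Big(\sum_{l:\,\tau_{il}>s}K_{il}R_l^2\Big)^{1/2},\qquad D_{i,T}=\sum_{s=0}^{T-1}\rho_i(s),\qquad D_i=\sum_{s\ge0}\rho_i(s).$$

We call $D_i$ the *delay area*. To tune the method, we use its dyadic form:

$$r_{im}=\Big(\sum_{l:\,m_{il}=m}K_{il}R_l^2\Big)^{1/2},\qquad B_i=\sum_m m\,r_{im},\qquad p_{im}=\frac{m\,r_{im}}{B_i}. \tag{4}$$

Appendix A.1 shows that $D_i\le B_i\le4D_i$.

A real forward pass reads its layers at different times. For one worker, this does not change the rate. In Algorithm 1, layer $l$ of a query depends only on layer $l$ of earlier answers. Each layer can therefore run on its own clock, with $\tau_l$ the round trip from its forward read to its gradient. The lower bound applies with $\tau_l$ equal to the backward part of that trip. If the backward part is at least half of the trip, the two delay areas differ by at most a factor of two.

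## 4 Theoretical analysis of convergence

We write $\asymp$ for equality up to universal constant factors. All proofs are in Appendix A.

### 4.1 Convergence results

We start with a bound for one run of the method.

**Lemma 4.1.** *Under Assumptions 1 and 3, suppose $c_{il}\ge864K_{il}m_{il}^2/p_{i,m_{il}}$ for all $i,l$. Then, for fixed guesses $q_i$ and any fixed $u$,*

$$MN^2\big(\mathbb EF(\hat z)-F(u)\big)\le\sum_{i,l}\Big(\frac{c_{il}|u^l|^2}{2}+\frac{440\,\sigma_l^2N^3}{b\,c_{il}}\Big)+\frac{\mu^2}{8}\sum_i\|\nabla f_i(u)-q_i\|_{i,*}^2 .$$

Our main theorem says that no algorithm improves on the resulting rate.

**Theorem 4.2 (shared data).** *Let $M=1$. Under Assumptions 1–3, for all $L,T,b\ge1$ and all delays,*

$$\mathcal E_T\;\asymp\;\frac{D_T^2}{T^2}+\sum_{l=1}^L\min\left\{\frac{\sigma_lR_l}{\sqrt{bT}},\,K_lR_l^2\right\}.$$

*The upper bound is attained by Algorithm 1, with the layers that are too slow or too noisy held at zero.*

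The first term does not involve $b$, so adding devices cannot reduce it.

### 4.2 Dependence on depth

A *whole-model* method uses no part of an answer until all of it has arrived. This is our model with every delay equal to $\tau_{\max}$, whose delay area is $\tau_{\max}\rho(0)$. With exact gradients, the optimal time to reach a small error $\varepsilon$ is of order $D/\sqrt\varepsilon$. The optimal speedup from layer-wise updates is therefore of order $\tau_{\max}\rho(0)/D$.

**Corollary 4.3.** *Let $M=1$, $\sigma_l=0$, $\tau_l=L-l+1$ and $T\ge L\ge2$, so that layer $L$ is the output.*

*(a) The speedup $L\rho(0)/D$ has the following orders, with constants depending only on $a$.*

| Profile $K_lR_l^2$ | Speedup |
|---|---|
| equal across layers | $1$ |
| $\tau_l^{-1-2a}$, $0<a<1$ | $L^a$ |
| $\tau_l^{-3}$ | $L/\log L$ |
| $\tau_l^{-1-2a}$, $a>1$ | $L$ |

*(b) Let $S=\sum_l\tau_l^2K_lR_l^2$. Objectives that separate across layers can be solved to error $O(S/T^2)$. In general $\mathcal E_T=O(S\log L/T^2)$, and this is tight for the profile $\tau_l^{-3}$.*

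A speedup proportional to depth thus occurs exactly when $D=O(\rho(0))$, that is, when the distance to be covered is concentrated near the output.

### 4.3 Robustness to stragglers

**Theorem 4.4 (own data and own delays).** *Under Assumptions 1 and 2, with exact gradients, let $M,L,b$ and the delays $\tau_{il}$ be arbitrary. If $T\ge8\tau_{\max}\log_2(4\tau_{\max})$, then*

$$\mathcal E_T\;\asymp\;\frac1{MT^2}\sum_{i=1}^MD_i^2 .$$

*The upper bound is attained by restarting Algorithm 1. It requires no similarity between the losses.*

With one layer and equal smoothness constants, the relevant delay is the root mean square of the workers' delays. One straggler with delay $\tau$, among $M$ workers that otherwise have unit delay, slows optimal training by a factor of order $\sqrt{1+\tau^2/M}$.

## 5 Discussion

For smooth convex objectives, the cost of receiving a gradient layer by layer is measured by the delay area. Layers with comparable delays combine in squares, through $r_m$. Different time scales combine linearly, through $\sum_m m\,r_m$. In the algorithm, this is because the scales share one unit of momentum weight. The lower bound shows that the resulting cost is unavoidable.

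The results have limits. They concern convex objectives and known, fixed delays. The lower bound needs high dimension, and the tuning uses the radii $R_l$. Each answer is a gradient at a single point, so the mismatch between forward and backward weights that LayUp permits is not modeled. Algorithm 1 also uses momentum buffers and exact aggregation, whereas LayUp uses gossip without extra buffers. Our theorems describe what the timing of backpropagation allows, and are not guarantees for LayUp's own update rule.

We leave open the nonconvex case, the sharp noise term in Theorem 4.4, and whether a bounded number of buffers can attain the optimal rate.

## A Complete Proofs

### A.1 Useful inequalities

We fix a worker and drop its index.

**Smooth convex functions.** Assumption 1 implies

$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac12\|\nabla f(x)-\nabla f(y)\|_*^2 \tag{5}$$

and $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|$. This is Theorem 2.1.5 of Nesterov (2004), after rescaling the layers.

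**Dyadic form of the delay area.** We claim that

$$D\le B\le4D. \tag{6}$$

The first inequality follows by summing $\rho(s)\le\sum_{m>s}r_m$ over $s\ge0$.

For the second, a layer of scale $m$ has $\tau_l>m/2$, so $\rho(s)\ge r_m$ whenever $s\le m/2$. Assign the set $\{0\}$ to $m=1$, and the integers in $(m/4,m/2]$ to each $m\ge2$. These sets are disjoint and have at least $m/4$ elements. Hence $D\ge\sum_m mr_m/4$.

### A.2 Proof of Lemma 4.1

At scale $m$, let $J=N/m$ and $A_j=a_1+\dots+a_j=(jm)^2$, with $A_0=0$. Define the variance within an epoch by

$$V_j(v)=\frac1{a_j}\sum_{t\in I_j}\alpha_t|v_t-\bar v_j|^2.$$

For worker $i$, write $g_t=g_{i,t}=\nabla f_i(x_{i,t})$ and use the convention $\bar g_0=\nabla f_i(u)$. The variation of layer $l$ of the gradient at scale $m$ is

$$Q_{im}^l=\sum_{j=1}^Jj^2\Big(|\bar g_j^l-\bar g_{j-1}^l|^2+V_j(g^l)\Big).$$

The momentum rule produces a negative multiple of this quantity, and the delays produce a positive multiple.

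**Lemma A.1.** *For any sequence $z_1,\dots,z_N$, the queries (3) satisfy*

$$N^2\big(f_i(\hat z)-f_i(u)\big)\le\sum_t\alpha_t\langle g_{i,t},z_t-u\rangle-\sum_{m,l}\frac{p_{im}m^2}{8K_{il}}\,Q_{im}^l .$$

*Proof.* Drop $i$, fix a scale, and let $\psi_j$ be the epoch mean of $f(x_t)-f(u)$. For $t\in I_j$, apply (5) to the following pairs:

- $(x_t,u)$, with weight $\alpha_t$;
- if $j\ge2$, $(x_t,x_s)$ for each $s\in I_{j-1}$, with weight $A_{j-1}\alpha_t\alpha_s/(a_ja_{j-1})$.

Summing gives

$$
\begin{aligned}
A_j\psi_j-A_{j-1}\psi_{j-1}\le{}&\sum_{t\in I_j}\alpha_t\Big\langle g_t,\;x_t-u+\frac{A_{j-1}}{a_j}(x_t-\bar x_{j-1})\Big\rangle\\
&-\frac{m^2j^2}{8}\sum_l\frac{|\bar g^l_j-\bar g^l_{j-1}|^2+V_j(g^l)}{K_l}.
\end{aligned}
$$

For $j=1$, the last line comes from the first family of pairs, since $a_1=m^2$. For $j\ge2$, it comes from the second family. There $A_{j-1}\ge m^2j^2/4$, and the weighted mean of $|g^l_t-g^l_s|^2$ equals $|\bar g^l_j-\bar g^l_{j-1}|^2+V_j(g^l)+V_{j-1}(g^l)$.

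Now sum over $j$, multiply by $p_m$, and sum over $m$. Since $\beta_{m,t}=p_mA_{j-1}/a_j$, rule (3) reads

$$\sum_mp_m\Big(x_t+\frac{A_{j-1}}{a_j}(x_t-\bar x_{j-1})\Big)=z_t. \tag{7}$$

The right side of the summed inequality is therefore the one claimed. Its left side is $N^2\sum_mp_m\psi_J$.

Multiplying (7) by $\alpha_t$ and telescoping gives $\hat z=\sum_mp_m\bar x_J$. By convexity, $f(\hat z)-f(u)\le\sum_mp_m\psi_J$. ∎

**Lemma A.2.** *For each layer $l$, the updates (1)–(2) satisfy*

$$
\mathbb E\sum_{i,t}\alpha_t\langle g^l_{i,t},z^l_t-u^l\rangle\le\sum_i\Big[\frac{c_{il}|u^l|^2}2+\frac{108m_{il}^4}{c_{il}}\Big(\mathbb EQ^l_{i,m_{il}}+|\nabla_lf_i(u)-q_i^l|^2\Big)+\frac{440\sigma_l^2N^3}{b\,c_{il}}\Big].
$$

*Proof.* We drop $l$, and within the summand of worker $i$ we also drop $i$. Let $\Delta_j=\bar z_j-\bar z_{j-1}$.

*Step 1: the proximal identity.* The optimality condition of (2) is

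$$\sum_i\Big[\hat h_j+\frac c{a_j}(z_t-\bar z_{j-1})\Big]=0.$$

Take the inner product with $\alpha_t(z_t-u)$ and sum over $t$. The epoch mean of $\langle z_t-\bar z_{j-1},z_t-u\rangle$ is

$$V_j(z)+\tfrac12\big(|\bar z_j-u|^2-|\bar z_{j-1}-u|^2+|\Delta_j|^2\big).$$

Consequently,

$$\sum_i\sum_ja_j\langle\hat h_j,\bar z_j-u\rangle=\sum_i\frac c2\Big[|u|^2-|\bar z_J-u|^2-\sum_j\big(|\Delta_j|^2+2V_j(z)\big)\Big]. \tag{8}$$

*Step 2: the prediction error.* Write $h_j=\bar g_j+\bar\xi_j$ for $j\ge1$, where $\bar\xi_j$ is the epoch mean of the batch-averaged noise. Set $a_j=0$ for $j\le0$, and define

$$\delta_j=h_j-h_{j-1},\qquad e_j=a_j\delta_j+(a_j+a_{j-1})\delta_{j-1}.$$

Then $e_0=0$. Rule (1) says $a_j\hat h_j=a_jh_{j-2}+(a_{j-1}+a_{j-2})\delta_{j-2}$, which rearranges to

$$a_jh_j=a_j\hat h_j+e_j-e_{j-1}.$$

Summation by parts now gives

$$
\sum_ja_j\langle\bar g_j-\hat h_j,\bar z_j-u\rangle=\langle e_J,\bar z_J-u\rangle-\sum_j\langle e_{j-1}+a_j\bar\xi_j,\Delta_j\rangle-\sum_ja_j\langle\bar\xi_j,\bar z_{j-1}-u\rangle .
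$$

The last sum has mean zero, because $\bar z_{j-1}$ is determined before epoch $j$. By Young's inequality, the other terms are at most

$$\frac c2\Big(|\bar z_J-u|^2+\sum_j|\Delta_j|^2\Big)+\frac1c\sum_j\big(|e_j|^2+a_j^2|\bar\xi_j|^2\big).$$

Within an epoch, Young's inequality also gives

$$\sum_{t\in I_j}\alpha_t\langle g_t,z_t-u\rangle\le a_j\langle\bar g_j,\bar z_j-u\rangle+cV_j(z)+\frac{a_j^2V_j(g)}{4c}.$$

When these bounds are added to (8), every term involving $z$ on the right cancels:

$$\mathbb E\sum_{i,t}\alpha_t\langle g_t,z_t-u\rangle\le\sum_i\Big[\frac{c|u|^2}2+\frac1c\,\mathbb E\sum_j\Big(|e_j|^2+a_j^2|\bar\xi_j|^2+\frac{a_j^2V_j(g)}4\Big)\Big]. \tag{9}$$

*Step 3: the size of the errors.* We have $a_j\le2m^2j$ and $a_j+a_{j+1}=4m^2j$. The triangle inequality in $\ell^2$ gives

$$\sum_j|e_j|^2\le36m^4\sum_jj^2|\delta_j|^2.$$

With $\bar\xi_0=0$, we can split

$$\delta_j=(\bar g_j-\bar g_{j-1})+(\bar\xi_j-\bar\xi_{j-1})+\mathbf 1_{j=1}(\nabla f(u)-q).$$

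Noise terms from different queries are orthogonal in expectation. Therefore

$$\mathbb E|\bar\xi_j|^2\le\frac{\sigma^2}{b}\cdot\frac{\max_{t\in I_j}\alpha_t}{a_j}\le\frac{2\sigma^2}{bm},\qquad \mathbb E|\bar\xi_j-\bar\xi_{j-1}|^2\le\frac{4\sigma^2}{bm}.$$

Using $\sum_jj^2\le J^3$, we obtain

$$\mathbb E\sum_j|e_j|^2\le108m^4\Big(\mathbb E\sum_jj^2|\bar g_j-\bar g_{j-1}|^2+|\nabla f(u)-q|^2\Big)+\frac{432\sigma^2N^3}b .$$

Finally, $\sum_ja_j^2\,\mathbb E|\bar\xi_j|^2\le8\sigma^2N^3/b$ and $a_j^2/4\le m^4j^2$. Substituting into (9) proves the lemma. ∎

To prove Lemma 4.1, sum Lemma A.1 over $i$ and Lemma A.2 over $l$. The hypothesis on $c_{il}$ gives

$$\frac{108m_{il}^4}{c_{il}}\le\frac{p_{i,m_{il}}m_{il}^2}{8K_{il}}\le\frac{\mu^2}{8K_{il}}.$$

The first inequality lets Lemma A.1 absorb the $Q$ terms. The second bounds the terms containing $q_i$. ∎

### A.3 Upper bounds

Take the weights (4) and put $c^0_{il}=864K_{il}m_{il}^2/p_{i,m_{il}}$. Then

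$$\frac12\sum_lc^0_{il}R_l^2=432\sum_m\frac{m^2r_{im}^2}{p_{im}}=432B_i^2. \tag{10}$$

**Theorem 4.2.** Let $N$ be the largest power of two not exceeding $T$, so that $N>T/2$. Hold layer $l$ at zero if $\tau_l>N$ or $\sigma_lR_l/\sqrt{bT}>K_lR_l^2$. Call the other layers active. Let $Z$ be the sum of $K_lR_l^2$ over the layers held at zero.

Let $u$ equal $x_*$ on the active layers and zero elsewhere. Smoothness gives

$$f(u)-f(x_*)\le Z/2,\qquad \|\nabla f(u)\|_*^2\le Z.$$

If no layer is active, return zero. Otherwise, run Algorithm 1 on the restriction of $f$ to the active layers, computing (4) from those layers only. Take $q=0$ and

$$c_l=c_l^0+\frac{30\,\sigma_lN^{3/2}}{\sqrt b\,R_l}.$$

For the active layers, $\mu$ divides $N$, and $B\le4D_T$ by (6). Lemma 4.1 and (10) yield

$$\mathbb Ef(\hat z)-f(x_*)\le\frac{432\,(4D_T)^2}{N^2}+30\sum_{l\text{ active}}\frac{\sigma_lR_l}{\sqrt{bN}}+\frac58Z .$$

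It remains to bound $Z$. Layers with $\tau_l>N$ appear in each of $\rho(0),\dots,\rho(N-1)$, so together they contribute at most $D_T^2/N^2$. Every other layer in $Z$ contributes exactly its minimum in the statement of the theorem. Since $N>T/2$, the upper bound follows. ∎

**Theorem 4.4.** Let $W=\frac1M\sum_iB_i^2$ and $G(y)=F(y)-F(x_*)$.

A run with guess $y$ first queries $q_i=\nabla f_i(y)$. It starts Algorithm 1 from zero $\mu$ steps later, with $c_{il}=c^0_{il}$, and takes $\mu+N$ steps in total. Since $\nabla F(x_*)=0$, averaging (5) over the workers gives

$$\frac1M\sum_i\|\nabla f_i(x_*)-q_i\|_{i,*}^2\le2G(y).$$

Lemma 4.1 with $u=x_*$ therefore gives

$$G(\hat z)\le\frac{432W}{N^2}+\frac{\mu^2}{4N^2}\,G(y). \tag{11}$$

Begin with $y=0$, for which $G(0)\le\frac1{2M}\sum_i\rho_i(0)^2\le W/2$. Perform $\log_2\mu$ runs with $N=\mu$, using each output as the next guess. By (11), the last guess satisfies $G(y)\le577W/\mu^2$.

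Now perform one run with $N$ equal to the largest power of two not exceeding $T/2$. Since $\mu\le2\tau_{\max}$, the hypothesis gives $T\ge4\mu\log_2(2\mu)$. Hence $\mu$ divides $N$, and the total time is $2\mu\log_2\mu+\mu+N\le T$. By (11), the final error is at most $577W/N^2$. The bound follows from $N>T/4$ and (6). ∎

### A.4 Lower bound for the delay term

We prove that, with exact gradients and for all $M,b,T$,

$$\mathcal E_T\ge\frac{1}{51200\,MT^2}\sum_iD_{i,T}^2. \tag{12}$$

Replacing each delay by $\min(\tau_{il},T)$ only helps the algorithm and leaves $D_{i,T}$ unchanged. We may therefore assume $\tau_{il}\le T$, so that $D_{i,T}=D_i$.

Let each layer be an orthogonal sum of $2T$ copies of $\mathbb R^d$. In copy $s$ of layer $l$, draw an independent uniform unit vector $\theta_{l,s}$. Set

$$x_*^l=-\frac{R_l}{\sqrt{2T}}\sum_{s=1}^{2T}\theta_{l,s},$$

so that $|x_*^l|=R_l$. All workers share these directions.

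In Steps 1–3 we fix a worker and drop its index. We write $\langle x,y\rangle_K=\sum_lK_l\langle x^l,y^l\rangle$.

**Step 1: a multiscale curve of slopes.** For each scale $m$ that occurs, let $w=w_m=\lceil m/4\rceil$ and define the triangular window

$$\phi_m(s)=\max\Big\{0,\;1-\frac{|s-w+1|}{w}\Big\},\qquad s\in\mathbb Z.$$

It is supported on $\{0,\dots,2w-2\}$, its sum is $w$, and its squared increments sum to $2/w$. Every layer of scale $m$ satisfies $2w-1\le\tau_l$.

Let $C_m(k)=\sum_s\phi_m(s)\phi_m(s+k)$ and $C=\sum_mC_m$. The key estimate does not depend on the number of scales:

$$C(k)-C(k+1)\le8\qquad\text{for all }k\ge0. \tag{13}$$

To prove it, note that $2C_m(k)-C_m(k-1)-C_m(k+1)$ is the autocorrelation of the increments of $\phi_m$. By Cauchy–Schwarz it is at most $2/w$. Symmetry gives $C_m(0)-C_m(1)=1/w$, and hence

$$C_m(k)-C_m(k+1)\le\frac{2k+1}{w}.$$

This difference vanishes unless $w\ge(k+2)/2$.

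For $k=0$, the sum over scales is at most $\sum_m1/w_m\le4$. For $k\ge1$, the contributing values of $w$ are distinct powers of two, each at least $(k+2)/2$. The sum is then at most $4(2k+1)/(k+2)\le8$. This proves (13). Since $C(T)=0$, we also have $0\le C(k)\le C(0)\le8T$.

Put $\gamma=B/(160\,T^{3/2})$. For $t=1,\dots,T+1$, define the slope $v_t$ by

$$v_t^l=\gamma\,\frac{R_l}{r_{m_l}}\sum_s\phi_{m_l}(s-t)\,\theta_{l,s}.$$

It involves only indices with $t\le s\le t+\tau_l-1\le2T$. Orthonormality gives

$$\langle v_t,v_s\rangle_K=\gamma^2C(|t-s|),\qquad \langle v_t,x_*\rangle_K=-\frac{\gamma\sum_mw_mr_m}{\sqrt{2T}}\le-\frac{\gamma B}{4\sqrt{2T}}\le-28\gamma^2T. \tag{14}$$

**Step 2: the objective.** Let $\Gamma=\|v_t\|=\gamma\sqrt{C(0)}$, and define

$$\ell_t(y)=\langle v_t,y\rangle_K-9\gamma^2t,\qquad \omega(y)=-28\gamma^2T+2\Gamma\big(\|y\|-\rho(0)\big)_+,$$

$$\Phi_t=\max\{\omega,\ell_1,\dots,\ell_t\},\qquad f^{[t]}(x)=\min_y\Big\{\Phi_t(y)+\tfrac12\|x-y\|^2\Big\}.$$

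The worker's loss is $f=f^{[T+1]}$. As a Moreau envelope of a convex function, it satisfies Assumption 1. Layer $l$ of $\nabla f^{[t]}(x)$ is $K_l(x^l-y^l)$, where $y$ is the minimizing point.

We have $\|x_*\|=\rho(0)$. By (14), $f$ attains its minimum $-28\gamma^2T$ at $x_*$. All workers share this minimizer, so Assumption 2 holds.

**Step 3: later pieces are invisible.** Put $Y=2\rho(0)+28\gamma^2T/\Gamma$. Call $x$ *$t$-blind* if

$$|\langle\theta_{l,s},x^l\rangle|\le\epsilon|x^l|\qquad\text{for all }l\text{ and all }s\ge t.$$

Choose $\epsilon>0$ small enough that, for every worker, each $t$-blind $x$ satisfies

$$|\langle v_s,x\rangle_K|\le\frac{\gamma^2\|x\|}{2(Y+\Gamma)}\qquad\text{for }t\le s\le T+1. \tag{15}$$

This is possible because $v_s$ involves only directions with index at least $s$. The choice of $\epsilon$ does not depend on $d$.

*Claim.* If $x$ is $t$-blind, then $\nabla f(x)=\nabla f^{[t]}(x)$. If $x$ is $(T+1)$-blind, then $f(x)-f(x_*)\ge\gamma^2T$.

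Let $y$ attain the minimum in $f^{[t]}(x)$. We will show that $\ell_s(y)\le\Phi_t(y)$ for all $s>t$. Since $\Phi_{T+1}\ge\Phi_t$, the same $y$ then attains the minimum in $f(x)$, and the gradients agree.

Suppose first that $\|y\|\ge Y$. Then $\omega(y)\ge\Gamma\|y\|\ge\max\{0,\ell_s(y)\}$ for every $s$. Both assertions follow.

Suppose now that $\|y\|<Y$. The optimality condition for $y$ reads

$$x-y=\sum_{k\le t}\lambda_kv_k+\nu y,\qquad\lambda_k\ge0,\quad\sum_k\lambda_k\le1,\quad\nu\ge0.$$

Thus $y=\kappa\big(x-\sum_k\lambda_kv_k\big)$ with $\kappa=1/(1+\nu)\in(0,1]$, and $\kappa\|x\|\le Y+\Gamma$. For $s>t$, equations (13)–(15) give

$$
\begin{aligned}
\ell_s(y)-\ell_t(y)&\le\gamma^2+\kappa\gamma^2\sum_{k\le t}\lambda_k\big(C(t-k)-C(s-k)\big)-9\gamma^2(s-t)\\
&\le\gamma^2+8\gamma^2(s-t)-9\gamma^2(s-t)\le0.
\end{aligned}
$$

For $t=T+1$, the same representation gives

$$f(x)\ge\ell_{T+1}(y)\ge-\tfrac12\gamma^2-8\gamma^2T-9\gamma^2(T+1)\ge-27\gamma^2T.$$

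This proves the claim.

**Step 4: the queries are blind.** Fix an algorithm, and regard its output as a query in step $T+1$. There are at most $n=MbT+1$ queries. Consider an *ideal run*, in which a query of worker $i$ in step $t$ is answered using $f_i^{[t]}$.

Fix $(l,s)$ and write $\theta=\theta_{l,s}$. Condition on the algorithm's random seed and on all the other directions. We use two facts.

- The function $f_i^{[t]}$ involves $\theta$ only if $s\le t+\tau_{il}-1$. Layer $l$ of such an answer cannot be used before step $s+1$.
- Every other layer of an answer at $x$ depends on $\theta$ only through $\langle\theta,x^l\rangle$. Indeed, two values of $\theta$ with the same inner product differ by an orthogonal map $U$ of copy $(l,s)$ that fixes $x$. Replacing $\theta$ by $U\theta$ replaces the gradient at $x$ by its image under $U$, which changes only layer $l$.

So the queries in steps $t\le s$ depend on $\theta$ only through its inner products with earlier queries.

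Apply Gram–Schmidt to the components of these queries in copy $(l,s)$, and reveal the corresponding coordinates of $\theta$ one at a time. Given the coordinates already revealed, the rest of $\theta$ is uniform on a sphere of radius at most one in their orthogonal complement. For $d>n$, each new coordinate therefore has conditional second moment at most $1/(d-n)$.

If $P$ is the projection onto the span of these components, then $\mathbb E|P\theta|^2\le n/(d-n)$. Each of these queries satisfies $|\langle\theta,x^l\rangle|\le|P\theta|\,|x^l|$.

By Markov's inequality and a union bound over $(l,s)$, every query in every step $t$ of the ideal run is $t$-blind with probability at least

$$1-\frac{2TLn}{(d-n)\epsilon^2}.$$

This is at least $1/2$ for a large $d$ that does not depend on the algorithm.

On this event, the claim and induction on $t$ show that the real and ideal runs coincide. The output then has error at least

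$$\frac1M\sum_i\gamma_i^2T=\frac{\sum_iB_i^2}{25600\,MT^2}.$$

Taking expectations, some fixed choice of directions gives at least half of this expected error. Since $B_i\ge D_i$, we obtain (12). This completes the proof of Theorem 4.4. ∎

### A.5 Lower bound for the noise term

This is the standard two-point argument, applied to each layer. Take $M=1$, one-dimensional layers, independent uniform signs $\zeta_l$, and

$$f(x)=\sum_l\frac{\kappa_l}2\,(x^l-\zeta_lR_l)^2,\qquad\kappa_l=\min\Big\{K_l,\;\frac{\sigma_l}{2R_l\sqrt{bT}}\Big\}.$$

Add independent $\mathcal N(0,\sigma_l^2)$ noise to the gradients, and deliver all answers without delay. Layers with $\sigma_l=0$ contribute nothing to the bound.

In every other layer, the information about $\zeta_l$ amounts to at most $bT$ samples from $\mathcal N(-\kappa_l\zeta_lR_l,\sigma_l^2)$. The Kullback–Leibler divergence between the two signs is at most $2bT\kappa_l^2R_l^2/\sigma_l^2\le1/2$. By Pinsker's inequality, the output $x$ has $\zeta_lx^l\le0$ with probability at least $1/4$. That event costs at least $\kappa_lR_l^2/2$. Hence

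$$\mathcal E_T\ge\frac18\sum_l\kappa_lR_l^2\ge\frac1{16}\sum_l\min\Big\{\frac{\sigma_lR_l}{\sqrt{bT}},\,K_lR_l^2\Big\}.$$

Averaging this bound with (12) completes the proof of Theorem 4.2. ∎

### A.6 Proof of Corollary 4.3

(a) For the equal profile, $D/\rho(0)=\sum_{s<L}\sqrt{1-s/L}$, which lies between $2L/3$ and $L$.

For the profile $\tau_l^{-1-2a}$ with $a>0$, we have $\rho(s)^2=\sum_{k=s+1}^Lk^{-1-2a}$. Thus $\rho(s)=O((s+1)^{-a})$ for all $s$, with a matching lower bound for $s<L/2$. Up to constants depending on $a$, this gives $\rho(0)$ of order one and $D$ of order $\sum_{k\le L}k^{-a}$. The table follows.

(b) For a separable objective, apply Theorem 4.2 to each layer and add the errors.

In general there are at most $2+\log_2L$ scales. By (6), Cauchy–Schwarz and $m_l<2\tau_l$,

$$D^2\le B^2\le(2+\log_2L)\sum_mm^2r_m^2\le4(2+\log_2L)\,S.$$

For the profile $\tau_l^{-3}$, we have $S=\sum_{k\le L}1/k\asymp\log L$, while $D^2\asymp\log^2L$ by part (a). ∎
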